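\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}

\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}\newcommand{\bE}{\overline{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}\newcommand{\jfat}{\mathrm{jfat}}
\newcommand{\er}{\mathrm{er}}\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{The Optimal Rate and Scale for Outcome Indistinguishability}
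\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A predictor is outcome indistinguishable, or multiaccurate, if no function in a given class correlates with its residuals.
When the regression function lies in a second class, the known bounds on the sample complexity of this task differ by a factor of about $\e^{-6}$ and evaluate a fat-shattering dimension at two different scales, $\e$ and $\sqrt{\e}$.
We prove upper and lower bounds at scales of the same order, with the optimal rate $\e^{-2}$.
The upper bound has no logarithmic factor in $1/\e$ if the regression function is unrestricted or the labels are noiseless, and a factor of at most $\ln^2(1/\e)$ otherwise.
\end{abstract}

\begin{keyword}
Outcome indistinguishability \sep Multiaccuracy \sep Fat-shattering dimension \sep Chaining
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\cS$ and $\cB$ be two classes of $[-1,1]$-valued functions on a domain $\cX$. A learner receives $m$ independent copies of a pair $(X,Y)\in\cX\times[-1,1]$. It knows only that $\E[Y\mid X]=s(X)$ for some $s\in\cS$, and that $\E[(Y-s(X))^2]\le\sigma^2$. It must return a function $f\colon\cX\to[-1,1]$ such that, with probability at least $1-\delta$,
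\[
\sup_{b\in\cB}\bigl|\E\bigl[(Y-f(X))\,b(X)\bigr]\bigr|\le\e\;,
\]
where the expectation is over a fresh pair. We write $m^*_\sigma(\cS,\cB,\e,\delta)$ for the least $m$ at which some learner achieves this for all such distributions. The choice $\sigma=1$ places no restriction on the noise. We call the problem \emph{unrestricted} if $\cS=[-1,1]^\cX$.

This requirement is known as multiaccuracy in algorithmic fairness \citep{HKRR18,KGZ19}, and as no-access outcome indistinguishability in the framework of \citet{DKRRY21}. It asks that no auditor in $\cB$ can tell the predictions from the true outcomes. It can be met when $\cS$ is far too rich to be learned, and even when neither $\cS$ nor $\cB$ obeys a uniform law of large numbers.

\citet{HPR22} showed that the unrestricted problem is governed by the fat-shattering dimension of $\cB$, with an upper bound that grows as $\e^{-4}\ln^2(1/\e)$, and they left general pairs open. \citet{HP23} treated general pairs through the mutual fat-shattering dimension $\fat_\gamma(\cS,\cB)$. Up to logarithmic factors, their bounds are of order
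\begin{equation}\label{eq:old}
\fat_{C\sqrt{\e}}(\cS,\cB)\quad\text{from below},\qquad \e^{-6}\,\fat_{c\e}(\cS,\cB)\quad\text{from above}.
\end{equation}
They determine neither the rate nor the scale. When $\cB$ is simple on its own, online-to-batch conversions reach the rate $\e^{-2}$ up to logarithms (see, e.g., \citealp{OKK25}). The optimal scale and rate of uniform convergence for one class have also been found recently \citep{AMMSW26,AHMW26}. These results rely on a bound for the dimension of a single class. To our knowledge, \eqref{eq:old} is still the best estimate for pairs.

We show that the rate is $\e^{-2}$, and that the relevant scale is the \emph{product} of the margins of the two classes. Our starting point is the argument by which \citet{CEP23} removed the factor $\ln^2(1/\e)$ from uniform convergence. They chain through nets down to accuracy of order $\e$. The entropy of each net is the dimension at the finest scale times a logarithm of the net's \emph{own} accuracy, so the logarithms are summable along the chain. Here finite nets need not exist. We construct one-sided substitutes from unlabeled data and show that they can still be chained.

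\section{Preliminaries}

We write $[n]\coloneqq\{1,\dots,n\}$, $z_+\coloneqq\max\{z,0\}$ and $z_-\coloneqq(-z)_+$. The letters $C,c$ denote positive universal constants that may change between occurrences. All classes are non-empty. To avoid questions of measurability, $\cX$ is countable. The law of $X$ is denoted by $\mu$.

A \emph{partial class} is a set of functions with values in $\{-1,1,*\}$. It shatters a finite set if it produces every $\pm1$ pattern on it. Its VC dimension is the supremum of the sizes of the shattered sets.

We write $\KL$ for relative entropy and $I$ for mutual information. Besides the chain rule and Pinsker's inequality, we use the following consequence of data processing: for probability measures $P,P_0$ and an event $E$,
\begin{equation}\label{eq:change}
P(E)\,\ln\frac1{P_0(E)}\le\KL(P\,\|\,P_0)+\ln2\;.
\end{equation}

\section{The Outcome Indistinguishability Bound}

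We first define the dimension that appears in our bounds.

\begin{definition}[Joint Fat-shattering Dimension]
A class $\cF\subset[-1,1]^\cX$ shatters distinct points $x_1,\dots,x_k$ with margins $\alpha_1,\dots,\alpha_k>0$ if there are $r_1,\dots,r_k\in\R$ such that, for every $\xi\in\{-1,1\}^k$, some $f\in\cF$ satisfies
\[
\forall i\in[k],\qquad\xi_i\bigl(f(x_i)-r_i\bigr)\ge\alpha_i\;.
\]
For $\gamma>0$, the points are jointly $\gamma$-shattered by $(\cS,\cB)$ if $\cS$ shatters them with margins $\alpha_i$ and $\cB$ shatters them with margins $\beta_i$, where $\alpha_i\beta_i\ge\gamma$ for every $i$. The supremum of such $k$ is denoted by $\jfat_\gamma(\cS,\cB)$.
\end{definition}

The usual dimension $\fat_\gamma(\cF)$ and the mutual dimension $\fat_\gamma(\cS,\cB)$ are obtained by requiring all margins to equal $\gamma$. Since margins never exceed $1$,
\[
\fat_{\sqrt\gamma}(\cS,\cB)\le\jfat_\gamma(\cS,\cB)\le\fat_\gamma(\cS,\cB)\;,
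\]
and $\jfat_\gamma([-1,1]^\cX,\cB)=\fat_\gamma(\cB)$. The joint dimension is non-increasing in $\gamma$, symmetric in the two classes, and unchanged if $\cB$ is replaced by $-\cB$.

Our main result is the following.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for all $\cS,\cB\subset[-1,1]^\cX$, all $\sigma\in[0,1]$ and all $\e,\delta\in(0,1/2]$,
\begin{equation}\label{eq:main}
m^*_\sigma(\cS,\cB,\e,\delta)\le C\cdot\frac{1+\sigma^2\ln^2(1/\e)}{\e^2}\left(\jfat_{\e/40}(\cS,\cB)+\ln\frac1\delta\right).
\end{equation}
In the unrestricted problem, with arbitrary noise,
\begin{equation}\label{eq:unrestricted}
m^*_1\bigl([-1,1]^\cX,\cB,\e,\delta\bigr)\le\frac{C}{\e^2}\left(\fat_{\e/40}(\cB)+\ln\frac1\delta\right).
\end{equation}
\end{theorem}

It is complemented by two lower bounds, which adapt known arguments.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(i)]
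\item For all $\cS,\cB$ and all $\e,\delta\in(0,1/2]$,
\[
m^*_1(\cS,\cB,\e,\delta)\ge\tfrac16\,\jfat_{4\e}(\cS,\cB)-1\;.
\]
\item For every $D\in\N$ there are $\cX$ and $\cB$, with $\fat_\gamma(\cB)=D$ for all $\gamma\in(0,1]$, such that for all $\e,\delta\in(0,1/128)$,
\[
m^*_0\bigl([-1,1]^\cX,\cB,\e,\delta\bigr)\ge\frac{c}{\e^2}\left(D+\ln\frac1\delta\right).
\]
\end{enumerate}
\end{theorem}

We comment on these statements before proving them.

By part (ii), the exponent $2$ is optimal. Moreover, \eqref{eq:unrestricted} is optimal up to constants as a bound in terms of the dimension, and so is \eqref{eq:main} when $\sigma\le1/\ln(1/\e)$. One gap remains: for restricted $\cS$ and noise of constant order, we do not know whether the factor $\ln^2(1/\e)$ can be removed.

By part (i), the scale is correct up to a constant for \emph{every} pair. This fails in \eqref{eq:old}. For infinite $\cX$, small $\e$ and $\cS=\cB=[-\sqrt\e/7,\sqrt\e/7]^\cX$, the upper bound in \eqref{eq:old} is infinite, although $\jfat_{\e/40}(\cS,\cB)=0$ and no samples are needed. The two theorems also show that exchanging the classes changes the accuracy only by a constant factor, at a polynomial cost in samples:
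\[
m_1^*(\cB,\cS,\e,\delta)\le C\,\frac{\ln^2(1/\e)}{\e^2}\left(m_1^*\Bigl(\cS,\cB,\frac{\e}{160},\frac12\Bigr)+\ln\frac1\delta\right).
\]

The earlier upper bounds use about $\e^{-2}$ rounds of boosting, each with a fresh sample. Inserting the theorem of \citet{CEP23} into them would not change the exponent. Nor can we use the entropy bound of \citet{RV06}, on which that theorem rests. For instance, split $\cX$ into two infinite parts, let the functions in $\cS$ be arbitrary on the first and constant on the second, and let those in $\cB$ be the opposite. Both classes have infinite dimension, while the joint dimension is $2$.

Our learner is deterministic and does not know $\mu$. Its output need not lie in $\cS$, and we make no claim about running time.

\section{Auxiliary results}

We use six lemmas. The first four build a cover of a partial class from unlabeled data. The fifth turns such covers into one-sided nets. The last produces predictions whose residuals are nearly uncorrelated with the links of a chain.

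Until Lemma~\ref{lem:cover}, fix a finite non-empty set $\Omega$, a number $\theta\in(0,1/4]$, an integer $d\ge1$, and a partial class $\cA$ on $\cX\times\Omega$ of VC dimension at most $d$. A distribution $Q$ on $\cX\times\Omega\times\{-1,1\}$ is \emph{realized} by $a\in\cA$ if $a(x,\omega)=y$ for every $(x,\omega,y)$ in its support. It is \emph{admissible} if it is realized by some $a\in\cA$ and its first marginal satisfies $Q_\cX\le\mu/\theta$. For $w\colon\cX\times\Omega\to\{-1,1\}$, let $\er_Q(w)\coloneqq Q\{w(x,\omega)\ne y\}$.

The first lemma is the one-inclusion bound of \citet{HLW94}, in its version for partial classes \citep{AHHM21}. The rule is applied to the $\pm1$ patterns that $\cA$ produces on the training points together with the test point.

\begin{lemma}[One-inclusion rule]\label{lem:oig}
There is a map $\mathbb A$, depending only on $\cA$, from finite multisets of triples $(x,\omega,y)$ to functions $\cX\times\Omega\to\{-1,1\}$, with the following property. If $Q$ is realized by an element of $\cA$ and $Z_1,\dots,Z_k$ are i.i.d.\ with law $Q$, then $\E\bigl[\er_Q(\mathbb A(Z_1,\dots,Z_k))\bigr]\le d/(k+1)$.
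\end{lemma}

For a constant $C_0\ge e$, set
\begin{gather*}
\Lambda\coloneqq\ln\frac{2|\Omega|}\theta\;,\qquad k\coloneqq100d\;,\qquad R\coloneqq\lceil200\Lambda\rceil\;,\\
n_0\coloneqq\left\lceil\frac{C_0d\Lambda^2}\theta\right\rceil,\qquad K\coloneqq k\ln\left(e+\frac{2en_0|\Omega|}k\right).
\end{gather*}
We have $\Lambda>2$ and $2n_0|\Omega|/k\le C_0\Lambda^2e^\Lambda$, so $K\le Cd\Lambda\ln C_0$ with $C$ independent of $C_0$. We can therefore fix a universal $C_0$ for which
\begin{equation}\label{eq:parameters}
\theta n_0\ge4k\qquad\text{and}\qquad\frac{\theta n_0}{2500}-K-\ln2\ge20\,(d\Lambda+RK+\ln2)\;.
\end{equation}

A \emph{pool} is a sequence $T=(x_1,\dots,x_{n_0})\in\cX^{n_0}$. For each multiset of $k$ elements $(i,\omega,y)$ of $[n_0]\times\Omega\times\{-1,1\}$, apply $\mathbb A$ to the corresponding triples $(x_i,\omega,y)$. Call the resulting list $\cW(T)$. Its index set does not depend on $T$ and has $\binom{2n_0|\Omega|+k-1}{k}\le e^K$ elements. A compression argument \citep{LW86} shows that this list serves any distribution fixed in advance.

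\begin{lemma}\label{lem:fixed}
If $Q$ is admissible and $T\sim\mu^{n_0}$, then
\[
\P\left(\min_{w\in\cW(T)}\er_Q(w)>\frac1{20}\right)\le2\exp\left(K-\frac{\theta n_0}{2500}\right).
\]
\end{lemma}
\begin{proof}
Keep each point $x$ of $T$ independently with probability $\theta Q_\cX(x)/\mu(x)$, and attach to it a pair $(\omega,y)$ drawn from $Q$ given $x$. The number of kept points is binomial with parameters $n_0,\theta$. Given this number, the triples are i.i.d.\ with law $Q$. Except with probability $e^{-\theta n_0/8}$, there are at least $n_1\coloneqq\lceil\theta n_0/2\rceil\ge2k$ of them. Condition on this and retain the first $n_1$.

Apply Lemma~\ref{lem:oig} to their empirical distribution. For some multiset of $k$ indices in $[n_1]$, the output of $\mathbb A$ errs on at most $n_1/100$ of the triples. This output belongs to $\cW(T)$.

Now fix any multiset of $k$ indices and condition on the triples it selects. At least $n_1/2$ other triples remain, and they are still i.i.d. Suppose the output has $Q$-error above $1/20$. If it makes at most $n_1/100$ mistakes, its error rate on the remaining triples is at most $1/50$. By Hoeffding's inequality, this has probability at most $\exp(-(3/100)^2n_1)\le\exp(-\theta n_0/2500)$. A union bound over the at most $e^K$ multisets completes the proof.
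\end{proof}

This is a non-uniform guarantee in the sense of \citet{HKLM22}. It does not suffice for us, because the worst auditor is chosen after the data, and the associated partial function may equal $*$ on the whole pool. The next lemma shows that $R$ pools serve all admissible distributions at once. The choice of a step at which little information is gained is borrowed from correlation rounding \citep{Montanari08,RT12}.

\begin{lemma}[Uniformity]\label{lem:uniform}
Let $T_1,\dots,T_R$ be independent with law $\mu^{n_0}$, and let $\cW\coloneqq\bigcup_r\cW(T_r)$. With probability at least $1-e^{-d\Lambda}$, every admissible $Q$ satisfies $\min_{w\in\cW}\er_Q(w)\le1/4$.
\end{lemma}
\begin{proof}
Let $F$ be the event that the conclusion fails, and suppose that $\P(F)>e^{-d\Lambda}$. For the rest of the proof, $(T_1,\dots,T_R)$ has its conditional law given $F$. Choose, as a function of the pools, an admissible $Q$ with $\er_Q(w)>1/4$ for all $w\in\cW$.

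We define transcripts $\Gamma_0,\dots,\Gamma_R$, with $\Gamma_0$ empty. Given $\Gamma_{r-1}$, draw $T'_r$ from $\law(T_r\mid\Gamma_{r-1})$, conditionally independently of $(T_1,\dots,T_R)$. Let $M_r$ be the first index of an element $w'_r$ of $\cW(T'_r)$ that minimizes $\er_Q$. Set
\[
\Gamma_r\coloneqq(\Gamma_{r-1},T_r,T'_r,M_r)\;.
\]

First, we show that each $w'_r$ is accurate. The relative entropy of $(T_1,\dots,T_R)$ with respect to $(\mu^{n_0})^R$ is $\ln(1/\P(F))\le d\Lambda$. The chain rule gives
\begin{align*}
\E\,\KL\bigl(\law(T_r\mid\Gamma_{r-1})\,\|\,\mu^{n_0}\bigr)
&\le d\Lambda+I\bigl(T_r;(T'_i,M_i)_{i<r}\mid(T_i)_{i<r}\bigr)\\
&\le d\Lambda+RK\;.
\end{align*}
For the last step, expand the information in the order $T'_1,M_1,T'_2,M_2,\dots$. Each $T'_i$ contributes zero, being independent of $(T_1,\dots,T_R)$ given $\Gamma_{i-1}$. Each $M_i$ contributes at most $K$.

The law of $T'_r$ given $(Q,\Gamma_{r-1})$ is $\law(T_r\mid\Gamma_{r-1})$. By convexity,
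\[
\KL\bigl(\law(Q,T'_r)\,\|\,\law(Q)\otimes\mu^{n_0}\bigr)\le d\Lambda+RK\;.
\]
Lemma~\ref{lem:fixed}, \eqref{eq:change} and \eqref{eq:parameters} now show that $\er_Q(w'_r)>1/20$ with probability at most $1/20$. Hence
\begin{equation}\label{eq:ghost}
\E\bigl[\er_Q(w'_r)\bigr]\le1/10\;.
\end{equation}

Second, we select $r$. The distributions $Q_r\coloneqq\E[Q\mid\Gamma_r]$ form a martingale. Their densities are at most $e^\Lambda$ with respect to the product $\nu$ of $\mu$ and the uniform law on $\Omega\times\{-1,1\}$. Therefore
\[
\sum_{r=1}^R\E\,\KL(Q_r\,\|\,Q_{r-1})=\E\,\KL(Q_R\,\|\,\nu)-\KL(Q_0\,\|\,\nu)\le\Lambda\;.
\]
By the inequalities of Pinsker and Jensen, there is $r$ for which the expected total variation distance between $Q_r$ and $Q_{r-1}$ is at most $\sqrt{\Lambda/(2R)}\le1/20$. If a function $w$ is determined by $\Gamma_r$, then $\E[\er_Q(w)]=\E[\er_{Q_r}(w)]$, and so
\begin{equation}\label{eq:stable}
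\bigl|\E[\er_Q(w)]-\E[\er_{Q_{r-1}}(w)]\bigr|\le1/20\;.
\end{equation}

Finally, let $\phi(T)\coloneqq\min_{w\in\cW(T)}\er_{Q_{r-1}}(w)$. The first minimizer for $T=T_r$ is determined by $\Gamma_r$ and has $Q$-error above $1/4$. Thus \eqref{eq:stable} gives $\E[\phi(T_r)]\ge1/5$. The function $w'_r$ is also determined by $\Gamma_r$, so \eqref{eq:ghost} and \eqref{eq:stable} give $\E[\phi(T'_r)]\le3/20$. This is a contradiction, since $(\Gamma_{r-1},T_r)$ and $(\Gamma_{r-1},T'_r)$ have the same law.
\end{proof}

We now boost, following the minimax proof of the hard-core lemma \citep{Impagliazzo95}. Say that $w$ \emph{contradicts $a$ at $x$} if $a(x,\omega)=-w(x,\omega)$ for some $\omega\in\Omega$.

\begin{lemma}\label{lem:cover}
From at most $Cd\Lambda^3/\theta$ independent draws from $\mu$, one can build a set $\cC$ of functions $\cX\times\Omega\to\{-1,1\}$ with $\ln|\cC|\le Cd\Lambda^2$ and the following property. With probability at least $1-e^{-d\Lambda}$, for every $a\in\cA$ there is $w\in\cC$ that contradicts $a$ on a set of $\mu$-measure at most $2\theta$.
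\end{lemma}
\begin{proof}
Build $\cW$ from $Rn_0$ draws. Let $v$ be the least odd integer with $v\ge8\Lambda$, and let $\cC$ consist of the majority votes of $v$ elements of $\cW$, with repetitions allowed. Then $\ln|\cC|\le v(K+\ln R)\le Cd\Lambda^2$.

Assume the conclusion of Lemma~\ref{lem:uniform} and fix $a\in\cA$. The admissible distributions realized by $a$ form a convex set, and $\cW$ is finite. By the minimax theorem, there is a distribution $\pi$ on $\cW$ with $\E_{w\sim\pi}[\er_Q(w)]\le1/4$ for all $Q$ in this set. If the set is empty, any $\pi$ will do.

Let $E$ be the set of $x$ for which some $\omega_x$ satisfies $\pi\{w:w(x,\omega_x)=-a(x,\omega_x)\}>1/4$, with $a(x,\omega_x)\neq *$. If $\mu(E)\ge\theta$, the law of $(x,\omega_x,a(x,\omega_x))$ for $x\sim\mu(\cdot\mid E)$ would be admissible and would violate the choice of $\pi$. Hence $\mu(E)<\theta$.

For $x\notin E$, the majority of $v$ independent draws from $\pi$ contradicts $a$ at $x$ with probability at most $|\Omega|e^{-v/8}\le\theta$, by Hoeffding's inequality. Averaging over $x$ shows that some outcome of the draws has the required property.
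\end{proof}

We return to the pair $(\cS,\cB)$. From now on, let $V\coloneqq Y$ in the unrestricted problem and $V\coloneqq s(X)$ otherwise. A \emph{test} is a function $h\colon\cX\times[-1,1]\to[-1,1]$ that is continuous in its second argument, which stands for the predicted value.

The next lemma gives finitely many tests such that each auditor is almost dominated by one of them. The test need not be close to the auditor. The use of a partial class that records where $s$ and $b$ lie on the same side of their thresholds is due to \citet{HP23}. The definition of $h_w$ below is an approximate, one-dimensional form of the extension theorem of \citet{DF64}.

\begin{lemma}[One-sided nets]\label{lem:net}
Let $\theta\in(0,1/4]$ and let $d\ge\jfat_\theta(\cS,\cB)$ be a positive integer. From at most $Cd\ln^3(1/\theta)/\theta$ independent draws from $\mu$, one can build a set $\cH$ of tests with $\ln|\cH|\le Cd\ln^2(1/\theta)$ and the following property. With probability at least $1-2(\theta/2)^d$, for every $b\in\cB\cup(-\cB)$ there is $h\in\cH$ with
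\[
\E\left[\sup_{u\in[-1,1]}\Bigl((V-u)\bigl(b(X)-h(X,u)\bigr)\Bigr)_+\right]\le20\,\theta\;.
\]
\end{lemma}
\begin{proof}
We treat $\cB$. The class $-\cB$ is treated in the same way, and $\cH$ is the union of the two resulting sets.

Let $\Omega$ be the set of rectangles $\omega=[p^-,p^+]\times[q^-,q^+]\subset[-1,1]^2$ with corners in $\theta\mathbb Z^2$ and area at least $4\theta$. Then $1\le|\Omega|\le(3/\theta)^4$, so $\ln(2/\theta)\le\Lambda\le9\ln(1/\theta)$. Define
\[
\chi_\omega(p,q)\coloneqq\begin{cases}1&\text{if }p\ge p^+\text{ and }q\ge q^+,\\-1&\text{if }p\le p^-\text{ and }q\le q^-,\\ *&\text{otherwise.}\end{cases}
\]
Let $\cA$ consist of the functions $a_{s',b}(x,\omega)\coloneqq\chi_\omega(s'(x),b(x))$ for $s'\in\cS$ and $b\in\cB$. In the unrestricted problem, use instead the functions $a_b$ obtained by dropping the conditions on $p$.

Suppose that $\cA$ shatters the pairs $(x_i,\omega_i)$. If $x_i=x_j$ with $i\ne j$, the patterns $(1,-1)$ and $(-1,1)$ would give $q_i^+\le q_j^-<q_j^+\le q_i^-$, which is impossible. So the $x_i$ are distinct. The centers and half-sides of the rectangles show that they are jointly $\theta$-shattered. Thus $\cA$ has VC dimension at most $d$. Let $\cC$ be given by Lemma~\ref{lem:cover}.

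For $w\in\cC$ and $x\in\cX$, put
\[
\Delta_w(x)\coloneqq\bigl\{(p,q)\in[-1,1]^2\mid\forall\omega\in\Omega,\ \chi_\omega(p,q)\in\{*,w(x,\omega)\}\bigr\}\;.
\]
Any two points $(p,q),(p',q')$ of this set satisfy
\begin{equation}\label{eq:monotone}
(p'-p)(q'-q)\le12\theta\;.
\end{equation}
Otherwise, we may assume that both factors are positive, and then each lies in $(6\theta,2]$. Rounding the rectangle $[p,p']\times[q,q']$ inward to the grid shortens each side by at most $2\theta$, and so removes an area of at most $8\theta$. The result is some $\omega\in\Omega$ with $\chi_\omega(p,q)=-1$ and $\chi_\omega(p',q')=1$. These cannot both equal $w(x,\omega)$.

Let $\psi_{p,q}(u)\coloneqq\max\{-1,\,q-12\theta/(p-u)\}$ for $u<p$, and $\psi_{p,q}(u)\coloneqq-1$ for $u\ge p$. Define
\[
h_w(x,u)\coloneqq\sup_{(p,q)\in\Delta_w(x)}\psi_{p,q}(u)\;,
\]
with value $-1$ if $\Delta_w(x)$ is empty. Each $\psi_{p,q}$ is $1/(3\theta)$-Lipschitz, since it exceeds $-1$ only when $p-u>6\theta$. Hence $h_w$ is a test. For $(p,q)\in\Delta_w(x)$ and $u\in[-1,1]$, we claim that
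\begin{equation}\label{eq:dominate}
(p-u)\bigl(q-h_w(x,u)\bigr)\le12\theta\;.
\end{equation}
For $u<p$, this follows from $h_w(x,u)\ge\psi_{p,q}(u)$. For $u\ge p$, consider any $(p',q')\in\Delta_w(x)$ with $p'>u$. By \eqref{eq:monotone}, $q'-q\le12\theta/(p'-u)$, so $\psi_{p',q'}(u)\le q$. Therefore $h_w(x,u)\le q$, and the left side of \eqref{eq:dominate} is non-positive.

Take the tests $h_w$ for $w\in\cC$. Given $b\in\cB$, choose $w$ for $a_{s,b}$, or for $a_b$ in the unrestricted problem, as in Lemma~\ref{lem:cover}. Wherever there is no contradiction, $(s(x),b(x))\in\Delta_w(x)$. In the unrestricted problem, $(p,b(x))\in\Delta_w(x)$ holds there for every $p\in[-1,1]$. In both cases, \eqref{eq:dominate} bounds the supremum in the statement by $12\theta$ outside an event of probability at most $2\theta$. On that event the supremum is at most $4$.
\end{proof}

The last lemma plays the role of the multiscale concentration inequality in \citet{CEP23}. Its proof combines defensive forecasting \citep{VTS05} with an online-to-batch conversion. Given functions $f_1,\dots,f_n$, write $\bE$ for the expectation over a fresh pair $(X,Y)$ and an independent index $\tau$, uniform on $[n]$.

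\begin{lemma}\label{lem:forecast}
Let $(g_i)$ be a finite family of tests with $|g_i|\le1/4$, and let $\pi_i>0$ satisfy $\sum_i\pi_i\le1$. From $n$ independent copies of $(X,Y)$, one can build $f_1,\dots,f_n\colon\cX\to[-1,1]$ with the following property. With probability at least $1-\delta/2$, all the variables $\zeta_i\coloneqq(Y-f_\tau(X))\,g_i(X,f_\tau(X))$ satisfy
\[
\bE[\zeta_i]\le2\,\bE[\zeta_i^2]+\frac{2\ln(1/\pi_i)+\ln(2/\delta)}n\;.
\]
\end{lemma}
\begin{proof}
Call the copies $(X_t,Y_t)$. We define $f_t$ recursively, writing
\begin{align*}
\zeta_{i,t}&\coloneqq\bigl(Y_t-f_t(X_t)\bigr)\,g_i\bigl(X_t,f_t(X_t)\bigr)\in[-1/2,1/2]\;,\\
G_t(x,u)&\coloneqq\sum_i\pi_i\,g_i(x,u)\prod_{t'<t}(1+\zeta_{i,t'})\;.
\end{align*}
If $G_t(x,1)\ge0$, set $f_t(x)\coloneqq1$. Otherwise, if $G_t(x,-1)\le0$, set $f_t(x)\coloneqq-1$. In the remaining case, let $f_t(x)$ be the least zero of the continuous function $G_t(x,\cdot)$.

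In each case, $(y-f_t(x))\,G_t(x,f_t(x))\le0$ for all $y\in[-1,1]$. Hence $\sum_i\pi_i\prod_{t'\le t}(1+\zeta_{i,t'})$ is non-increasing in $t$, and
\[
\sum_{t=1}^n\ln(1+\zeta_{i,t})\le\ln\frac1{\pi_i}\qquad\text{for every }i\;.
\]
Let $\E_t$ be the expectation given the first $t-1$ pairs. The product over $t$ of $(1+\zeta_{i,t})^{-1}/\,\E_t[(1+\zeta_{i,t})^{-1}]$ has mean one. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ it is at most $2/(\delta\pi_i)$ for every $i$. On this event,
\[
-\sum_{t=1}^n\ln\E_t\bigl[(1+\zeta_{i,t})^{-1}\bigr]\le2\ln\frac1{\pi_i}+\ln\frac2\delta\;.
\]
We have $-\ln z\ge1-z$ for $z>0$, and $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$. The left side is therefore at least $\sum_t\E_t[\zeta_{i,t}-2\zeta_{i,t}^2]=n\,\bE[\zeta_i-2\zeta_i^2]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Consecutive one-sided approximations of an auditor may be far apart, so the links of the chain need not be short. However, once a test is far from the auditor, in the distance weighted by the residuals, it correlates with the residuals more than the auditor does. We stop the chain at that point, and the surplus pays for the last link.

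\begin{proof}
In the unrestricted problem, put $\sigma\coloneqq0$ throughout the proof. In both cases we then have
\begin{equation}\label{eq:noise}
\E[Y-V\mid X,V]=0\qquad\text{and}\qquad\E[(Y-V)^2]\le\sigma^2\;.
\end{equation}
We may assume that $d\coloneqq\jfat_{\e/40}(\cS,\cB)+\lceil\log_2(4/\delta)\rceil$ is finite. Let $l$ be the least integer with $2^{-2^l}\le\e/40$, so that $2^l\le C\ln(1/\e)$. Set $\theta_j\coloneqq2^{-2^j}$ for $0\le j<l$, and $\theta_l\coloneqq\e/40$.

The learner first builds, for each $j\in[l]$, the set $\cH_j$ of Lemma~\ref{lem:net} with $\theta=\theta_j$. This is possible because $\jfat_{\theta_j}(\cS,\cB)\le d$. The same sample can be used at all levels, so $Cd/\e^2$ points suffice. All these constructions succeed except with probability $\sum_{j=1}^l2(\theta_j/2)^d\le2^{1-d}\le\delta/2$.

Let $\cH_0\coloneqq\{0\}$. There is a universal $C_1$ such that, for all $j\in[l]$,
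\[
2\ln\bigl(2^j|\cH_j||\cH_{j-1}|\bigr)+\ln(2/\delta)\le L_j\coloneqq C_1d\,4^j\;.
\]
The learner next takes $n$ fresh pairs and sets
\[
v_j\coloneqq120\,\theta_{j-1}+\sigma^2\;,\qquad\lambda_j\coloneqq\min\left\{\frac1{16},\sqrt{\frac{L_j}{nv_j}}\right\}.
\]
It applies Lemma~\ref{lem:forecast} to the tests $\lambda_j(h-h')$, indexed by $j\in[l]$, $h\in\cH_j$ and $h'\in\cH_{j-1}$, with weights $(2^j|\cH_j||\cH_{j-1}|)^{-1}$. It returns $f\coloneqq\frac1n\sum_{t=1}^nf_t$. With probability at least $1-\delta$, the conclusions of both lemmas hold, and we work on this event.

Fix $b\in\cB\cup(-\cB)$. Let $h_j\in\cH_j$ be the test that Lemma~\ref{lem:net} provides for $b$, and let $h_0\coloneqq0$. Define
\[
e_j\coloneqq\bigl(V-f_\tau(X)\bigr)\bigl(b(X)-h_j(X,f_\tau(X))\bigr)\;,
\]
together with $P_j\coloneqq\bE[(e_j)_+]$ and $N_j\coloneqq\bE[(e_j)_-]$. Then $P_j\le20\theta_j$ for all $j$; for $j=0$ this follows from $|e_0|\le2$.

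Let $J$ be the first $j\in\{0,\dots,l\}$ with $N_j\ge2P_j$, and let $J\coloneqq l$ if there is none. By construction,
\begin{equation}\label{eq:short}
\bE|e_j|\le60\,\theta_j\quad\text{for }j<J\;,\qquad\bE|e_J|\le20\,\theta_J+N_J\;.
\end{equation}
We obtain
{\allowdisplaybreaks
\begin{align*}
\E\bigl[(Y-f(X))\,b(X)\bigr]
&\overset{\mathrm{(a)}}{=}P_J-N_J+\sum_{j=1}^J\bE[e_{j-1}-e_j]\\
&\overset{\mathrm{(b)}}{\le}P_J-N_J+\sum_{j=1}^J\left(2\lambda_j\Bigl(\bE\bigl[(e_{j-1}-e_j)^2\bigr]+4\sigma^2\Bigr)+\frac{L_j}{\lambda_jn}\right)\\
&\overset{\mathrm{(c)}}{\le}P_J-\frac{N_J}2+\sum_{j=1}^J\left(8\lambda_jv_j+\frac{L_j}{\lambda_jn}\right)\\
&\overset{\mathrm{(d)}}{\le}\frac\e2+\sum_{j=1}^l\left(9\sqrt{\frac{v_jL_j}n}+\frac{16L_j}n\right)\\
&\overset{\mathrm{(e)}}{\le}\frac\e2+C\left(1+\sigma\ln\frac1\e\right)\sqrt{\frac dn}+C\,\frac{d\ln^2(1/\e)}n\;,
\end{align*}}%
with the following justifications.
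\begin{enumerate}[(a),itemsep=1pt]
\item By \eqref{eq:noise}, the left side equals $\bE[e_0]$. The sum telescopes.
\item Apply Lemma~\ref{lem:forecast} to $\lambda_j(h_j-h_{j-1})$ and divide by $\lambda_j$. By \eqref{eq:noise} and $|h_j-h_{j-1}|\le2$, passing from $V$ to $Y$ in $e_{j-1}-e_j$ preserves its mean and adds at most $4\sigma^2$ to its second moment.
\item Since $|e_{j-1}-e_j|\le4$, its second moment is at most $4(\bE|e_{j-1}|+\bE|e_j|)$. Now use \eqref{eq:short}. If $J\ge1$, the last link contributes an extra $8\lambda_JN_J\le N_J/2$.
\item Either $N_J\ge2P_J$, or $J=l$ and $P_l\le20\theta_l=\e/2$. The summands are bounded using the definition of $\lambda_j$.
\item We have $\sqrt{v_jL_j}\le C\sqrt d\,2^j\bigl(\sqrt{\theta_{j-1}}+\sigma\bigr)$. The series $\sum_{j\ge1}2^j\,2^{-2^{j-2}}$ converges, and $2^l\le C\ln(1/\e)$.
\end{enumerate}
Since $\ln^2(1/\e)\le1/\e$, the last line is at most $\e$ once $n$ is a sufficiently large universal multiple of $d\bigl(1+\sigma^2\ln^2(1/\e)\bigr)/\e^2$. This holds for all $b\in\cB\cup(-\cB)$ simultaneously. Adding the sizes of the two samples gives \eqref{eq:main} and \eqref{eq:unrestricted}.
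\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Part (i) is the packing argument of \citet{HPR22} and \citet{HP23}, with margins that vary from point to point. Part (ii) is a reduction from agnostic classification.

\begin{proof}
(i) Let $x_1,\dots,x_k$ be jointly $4\e$-shattered with margins $\alpha_i,\beta_i$, and let $\mu$ be uniform on these points. Write $\|g\|\coloneqq\sup_{b\in\cB}|\E[g(X)b(X)]|$. For each pattern $\xi$, let $s_\xi\in\cS$ realize it. By Hoeffding's inequality and a greedy choice, there are at least $e^{k/8}$ patterns at pairwise Hamming distance greater than $k/4$.

Take two of them and put $g\coloneqq s_\xi-s_{\xi'}$. Let $b^+,b^-\in\cB$ realize the sign pattern of $g$ and its opposite, breaking ties arbitrarily. Then
\[
2\|g\|\ge\E\bigl[g(X)\,(b^+-b^-)(X)\bigr]\ge\frac2k\sum_{i=1}^k\beta_i|g(x_i)|\ge\frac4k\sum_{i:\,\xi_i\ne\xi'_i}\alpha_i\beta_i>4\e\;.
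\]
Thus each $f$ satisfies $\|s_\xi-f\|\le\e$ for at most one of the chosen patterns.

Draw $\xi$ uniformly among them, and let $Y\in\{-1,1\}$ have conditional mean $s_\xi(X)$. Given the $m$ sample points and its internal randomness, the learner has at most $2^m$ possible outputs, and this list is independent of $\xi$. It therefore succeeds with probability at most $2^me^{-k/8}$. For this to be at least $1/2$, we need $m\ge k/6-1$.

(ii) Let $\cX\coloneqq[D]\times\N$, and let $\cB$ consist of the $\pm1$-valued functions of the first coordinate. Suppose that a learner succeeds with $m$ noiseless examples. Consider any distribution of a pair $(U,Y)\in[D]\times\{-1,1\}$, with regression function $\eta$. Given $m$ copies of it, append to each $U$ an independent tag, uniform on $[N]$, and run the learner. Let $\bar f(i)$ be the average of its output over $\{i\}\times[N]$.

Let $s$ be a random function with independent values $s(i,j)\in\{-1,1\}$ of mean $\eta(i)$. The tagged sample is within total variation distance $m^2/N$ of a noiseless sample labeled by $s$. As $N\to\infty$, the average of $s$ over $\{i\}\times[N]$ tends to $\eta(i)$. Hence, for large $N$, we have $\E|\eta(U)-\bar f(U)|<2\e$ with probability at least $1-2\delta$.

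This expectation bounds the excess classification risk of $\operatorname{sign}\bar f$. We have thus agnostically learned a class of VC dimension $D$ with parameters $2\e,2\delta<1/64$. That task requires at least $c\,\e^{-2}(D+\ln(1/\delta))$ examples \citep[Theorem~5.2]{AB99}. The cited proof averages over distributions, so it also applies to randomized learners.
\end{proof}

\end{document}
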